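# The exact minimax risk of subsampling in partially linear models with Gaussian treatment noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the coefficient of a partially linear model can be estimated when the covariates of $n$ records are available but only $r=\lfloor n^\rho\rfloor$ responses are retained on average. The treatment is scalar with standard normal noise, and both nuisance functions are $s$-Hölder on $[0,1]^q$. The regression error has bounded conditional variance and conditional mean absolute value at most $\tau$. Sampling may be sequential, and each retention probability may vary with the record's own response by a slowly vanishing amount. For uniform covariates and $0<\rho<\min\{1,8s/(4s+q)\}$, the minimax mean squared error is asymptotic to $\tau^2/(2I\,r\log n)$, where
$$I=\min_{0\le\lambda\le1}\ \sup_{k=0,1,2,\dots}(1-\rho-k\ell)\{(1-\lambda)^2+k\lambda^2\},\qquad \ell=\max\{0,\rho q/(4s)-1\}.$$
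The integer $k$ counts the close neighbours with which a retained record is compared. The nuisance functions cost nothing exactly when $\rho\le4s/q$. When $q>4s$, the constant has infinitely many phase transitions above this threshold. For an arbitrary unknown covariate distribution and $s\le1$, the exact constant is obtained by interchanging the minimum and the supremum.

**Keywords:** Elfving duality; matching; minimax constant; optimal subsampling; phase transition.

## 1. Introduction

Subsampling replaces a large dataset by a small set of informative records. A common approach, developed by Wang et al. (2018), fixes a weighted estimating equation and chooses sampling probabilities to minimize its asymptotic variance. Shao et al. (2025) brought this approach to partially linear models (PLMs), using the orthogonal score of Chernozhukov et al. (2018). Their estimator has asymptotic variance of order $1/r$, provided that a pilot sample estimates the nuisance functions accurately enough. Because the score is fixed, their result leaves open how much another design and estimator could gain, and how much of the nuisance requirement is necessary.

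In linear regression with normal covariates, Wang et al. (2019) gained a logarithmic factor by retaining extreme covariate values; see also Reuter and Schwabe (2023). A PLM adds a conflict to this strategy. Precision favours records with extreme treatments, while protection against a rough nuisance function favours records with very close neighbours. Both kinds of record are rare, and records of both kinds at once are rarer.

Close neighbours are familiar from full-data theory. Robins et al. (2008, 2009) obtained the squared-error rate $n^{-8s/(4s+q)}$ for related functionals when $s<q/4$. Shen et al. (2020) and Gao and Han (2020) used close pairs to estimate variances and treatment effects. Aronow and Lopatto (2026) and Dobriban et al. (2026) treated rough covariate densities, and Hu and Simchi-Levi (2026) treated PLMs with black-box learners. These results concern rates without a response budget. Efficiency bounds for sampling designs, such as those of Chiba and Morikawa (2026), concern regular first-order asymptotics. To our knowledge, the exact risk of subsampling with rough nuisance functions has not been determined.

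Our contributions, for a scalar treatment with standard normal noise and Hölder nuisance functions in fixed dimension, are the following.

(1) For uniform covariates and every smoothness, we find the minimax risk with its constant (Theorems 4 and 5). The lower bound covers all estimators and all sequential designs of Section 2. The constant is exact when retention probabilities vary with the response by a slowly vanishing amount, and correct within a factor of two for larger variation. Where the nuisance conditions of Shao et al. (2025) can hold over the Hölder class, their optimal variance exceeds the exact minimax risk by the factor $(4/\pi)\log(n/r)$.

(2) For an arbitrary unknown covariate distribution and $s\le1$, we find the exact constant again (Theorem 7). Knowing the distribution is worthless on one infinite sequence of budget intervals and strictly useful on the intervals between them, provided $q>4s$.

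Section 2 describes the model and the designs. Sections 3 and 4 treat known and unknown covariate distributions. Section 5 evaluates the constants in an example, and Section 6 concludes. The proofs are in the appendix.

## 2. Model of interest and subsampling designs

Let $(x_i,d_i,y_i)$, $i\le n$, be independent copies of $(x,d,y)\in[0,1]^q\times\mathbb R\times\mathbb R$, where
$$y=\theta d+g(x)+u,\qquad d=m(x)+v. \tag{1}$$
Let $\mathcal H$ consist of the functions whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $B$, and whose derivatives of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$. The numbers $q$, $s>0$, $B>0$ and $0<\tau\le\sigma$ are fixed and known. We use the following assumptions.

(A.1) $|\theta|\le1$ and $m,g\in\mathcal H$.

(A.2) $v\sim N(0,1)$ is independent of $x$.

(A.3) $\mathbb E[u\mid d,x]=0$, $\mathbb E[|u|\mid d,x]\le\tau$ and $\mathbb E[u^2\mid d,x]\le\sigma^2$.

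(A.4) $x$ is uniform on $[0,1]^q$.

A *design* sees every $(x_i,d_i)$ and visits each record at most once. At each step it uses these data, its past observations and independent randomness to choose a record $i$ and a function $\pi:\mathbb R\to[0,1]$ with
$$\sup\pi-\inf\pi\le\omega_n .$$
The record is retained with probability $\pi(y_i)$, in which case $y_i$ is revealed. Otherwise only the rejection is revealed. Under every law in the model, the expected number retained must be at most $r=\lfloor n^\rho\rfloor$, where $0<\rho<1$ is fixed.

An estimator may use everything that the design has seen. Let $R_n$ be the infimum, over designs and estimators, of the maximal mean squared error under (A.1)–(A.4). Define $R_n^*$ in the same way without (A.4), so that the law of $x$ is arbitrary and unknown.

**Remark 1** *The choice $\omega_n=0$ permits every adaptive rule for requesting responses. A positive $\omega_n$ also permits Poisson versions of A-optimal subsampling, with a pilot estimate of the normalizing constant and probabilities capped at $\omega_n$. Such probabilities are typically of order $r/n$. Some restriction is necessary, since a sampler that processes all responses jointly could encode a full-data estimate in its choice of indices.*

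Put
$$L=1-\rho,\qquad \ell=\max\{0,\rho q/(4s)-1\},\qquad V_k(\lambda)=(1-\lambda)^2+k\lambda^2 .$$
A quantity is called *negligible* if it is $O(n^{-\varepsilon}/r)$ for some $\varepsilon>0$, uniformly over the model. The notation $\tilde O$ suppresses powers of $\log n$.

## 3. Subsampling estimation with a known covariate distribution

### 3.1 Subsampling scheme via instruments

We first reduce the problem to constructing weights that do not involve the responses. Split the records into two halves. Sums in this subsection run over the second half.

**Definition 2** *Weights $w_i$, computed from the pairs $(x_i,d_i)$ of the second half, form an instrument of strength $\Gamma>0$ if the following hold uniformly over the model.*

*(W1) $\mathbb E\sum|w_i|\le\{1+o(1)\}(2\Gamma\log n)^{-1/2}$.*

*(W2) Both $\mathbb E\sum w_i^2(1+d_i^2)$ and $\sup_{f\in\mathcal H}\mathbb E\{\sum w_if(x_i)\}^2$ are negligible.*

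*(W3) For each fixed $\eta>0$, $\mathbb P(|\sum w_id_i-1|>\eta)$ is negligible.*

---

**Algorithm 1** Two-step subsampling with an instrument of strength $\Gamma$ and tolerance $0<\eta\le1/10$

**Step 1:** Retain $\tilde O(1)$ records from the first half and compute the pilot estimators $\tilde\theta$ and $\tilde g$ of Lemma 10.

**Step 2:** Let $S=\sum w_id_i$. If $|S-1|>\eta$, return $\tilde\theta$. Otherwise put
$$w_i'=w_i/S,\qquad e_i=y_i-\tilde\theta d_i-\tilde g(x_i),\qquad A=(1+3\eta)\tau(2\Gamma\log n)^{-1/2}.$$
Retain the records independently with probabilities $\pi_i=\min\{\omega_n,\ r|w_i'e_i|/A\}$, and return
$$\hat\theta=\tilde\theta+\sum_{i\text{ retained}}w_i'e_i/\pi_i .$$

---

**Theorem 3** *Assume (A.1)–(A.3) and $1/\log n\le\omega_n\le1$. Given an instrument of strength $\Gamma$, Algorithm 1 respects the budget for large $n$, and uniformly over the model,*
$$\mathbb E(\hat\theta-\theta)^2\le\frac{\{(1+3\eta)^2+o(1)\}\tau^2}{2\Gamma r\log n}.$$
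*If $\tau=\sigma$, the same holds with $\omega_n=0$ on taking $\pi_i=\min\{1,r\sigma|w_i'|/A\}$.*

As in Shao et al. (2025), the probabilities are proportional to the absolute response residual. The improvement comes from the weights. Ours are mainly supported on records for which a linear contrast of the treatments in a small neighbourhood is extreme.

### 3.2 Optimal subsampling strategies

Define
$$I=\min_{0\le\lambda\le1}\sup_{k\ge0}(L-k\ell)V_k(\lambda),\qquad J=\sup_{k\ge0}(L-k\ell)\frac{k}{k+1}, \tag{2}$$
where $k$ is an integer. Since $\min_\lambda V_k(\lambda)=k/(k+1)$, the number $J$ is the corresponding max–min value. Thus $J\le I\le L$, with equality throughout when $\ell=0$.

**Theorem 4** *Assume (A.1)–(A.4) and $1/\log n\le\omega_n\le1$. If $\rho<8s/(4s+q)$, or equivalently $\ell<L$, then*
$$\Big\{1-\frac{\omega_n}2-o(1)\Big\}\frac{\tau^2}{2I}\ \le\ R_n\,r\log n\ \le\ \{1+o(1)\}\frac{\tau^2}{2I}.$$
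*In particular, $R_n\sim\tau^2/(2Ir\log n)$ if also $\omega_n\to0$. If $\rho\ge8s/(4s+q)$, then $R_n\,r\log n\to\infty$. The lower bounds hold for every $\omega_n\in[0,1]$.*

The formula has the following interpretation. Nuisance fluctuations at scale $h=r^{-1/(4s)}$ can imitate a change in $\theta$ of order $r^{-1/2}$. When $\ell>0$, about $n^{1-k\ell}$ records have $k$ neighbours at this scale. Among them, the $r$ largest standardized Gaussian contrasts have squares near $2(L-k\ell)\log n$.

The least favourable nuisance functions hide a fraction $\lambda$ of the effect of a record's own treatment. In doing so they create an apparent effect of each neighbour's treatment. The informative contrast is therefore $(1-\lambda)d_0-\lambda(d_1+\dots+d_k)$, whose variance is $V_k(\lambda)$.

The next theorem solves the game in (2).

**Theorem 5** *Suppose that $0<\ell<L$, and put $N=L/\ell$.*

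*(a) If $(k+1)^2-2\le N\le(k+1)^2$ for an integer $k\ge1$, then*
$$I=J=(L-k\ell)\frac k{k+1}.$$

*(b) If $(k+1)^2<N<(k+2)^2-2$ for an integer $k\ge0$, then*
$$I=\frac{\ell\,(N-k)(N-k-1)}{(1+\sqrt{N-2k-1})^2}>J .$$

In case (a), the optimal weights use $k$ neighbours. In case (b), they combine contrasts with $k$ and $k+1$ neighbours, whose biases cancel. If $\rho_0=4s/q<1$, the transitions occur at
$$\rho=\rho_0\frac{N+1}{N+\rho_0},\qquad N=2,4,7,9,14,16,\dots,$$
and accumulate at $\rho_0$.

**Remark 6** *Suppose that $\mathbb E[|u|\mid d,x]=\tau$. As its truncation threshold tends to zero, the asymptotic variance in Theorem 5 of Shao et al. (2025) becomes $(\mathbb E|uv|)^2/r=2\tau^2/(\pi r)$. Their nuisance rate condition can hold uniformly over $\mathcal H$ only if $s>q/2$, since the minimax squared $L_2$ regression error from $r_0$ observations has order $r_0^{-2s/(2s+q)}$ (Stone, 1982). In that case $\ell=0$, and the ratio of their variance to $\tau^2/(2Ir\log n)$ is asymptotic to $(4/\pi)\log(n/r)$. Their pilot must also be larger than $\sqrt r$. Ours needs only a polylogarithmic number of responses, although our weights use a constant fraction of all the pairs $(x_i,d_i)$.*

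## 4. Subsampling estimation with an unknown covariate distribution

The cancellation in Theorem 5(b) uses the fact that records with different numbers of neighbours have the same covariate distribution. An unknown rough density destroys this property. For $s\le1$, the best remaining strategy is to compare each treatment with the mean of its own group.

Let $D=\binom{q+\lceil s\rceil-1}{q}$, and define
$$J_D=\sup_{k\ge D-1}(L-k\ell)\Big(1-\frac D{k+1}\Big).$$
Then $J_D=J$ if $s\le1$ or $\ell=0$.

**Theorem 7** *Assume (A.1)–(A.3), $\ell<L$ and $1/\log n\le\omega_n\le1$. Then*
$$\Big\{1-\frac{\omega_n}2-o(1)\Big\}\frac{\tau^2}{2J}\ \le\ R_n^*\,r\log n\ \le\ \{1+o(1)\}\frac{\tau^2}{2J_D},$$
*where the upper bound requires $J_D>0$. In particular, $R_n^*\sim\tau^2/(2Jr\log n)$ if $\omega_n\to0$ and either $s\le1$ or $\ell=0$. The lower bound holds even if $x$ is known to have a density bounded by $2^{q+1}$.*

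**Corollary 8** *Let $1/\log n\le\omega_n\to0$. For every $s>0$, each of $R_n$ and $R_n^*$ is asymptotic to $\tau^2/\{2r\log(n/r)\}$ if and only if $\rho\le4s/q$. This is also the asymptotic minimax risk when it is known that $m=g=0$.*

## 5. Numerical illustration

Table 1 evaluates Theorem 5 for Lipschitz nuisance functions in eight dimensions. When $1/\log n\le\omega_n\to0$, the ratio $I/J$ is the limit of $R_n^*/R_n$. It equals $2N/(1+\sqrt{N-1})^2$ for $1<N<2$, so it tends to $2$ as $\rho\uparrow2/3$.

Table 1: Constants for $s=1$ and $q=8$, computed from (2).

| $\rho$ | $N$ | Neighbours under (A.4) | $I$ | $J$ |
|---|---|---|---|---|
| $1/2$ | $\infty$ | – | 0.500 | 0.500 |
| $10/19$ | 9 | 2 | 0.246 | 0.246 |
| $8/15$ | 7 | 2 | 0.222 | 0.222 |
| $6/11$ | 5 | 1 and 2 | 0.187 | 0.182 |
| $5/9$ | 4 | 1 | 0.167 | 0.167 |
| $3/5$ | 2 | 1 | 0.100 | 0.100 |
| $9/14$ | $5/4$ | 0 and 1 | 0.040 | 0.036 |

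## 6. Conclusions

With Gaussian treatment noise, the variance of optimal orthogonal-score subsampling can be reduced by a logarithmic factor, and no design of Section 2 can reduce it by more. The exact constant is governed by a tradeoff between extreme treatments and close neighbours.

Two gaps remain within our model. The bounds differ by a factor of at most two when $\omega_n$ does not vanish. They also do not match for an unknown covariate distribution with $s>1$ and $\ell>0$. Our budget counts responses, and we make no claim about computing time or finite-sample performance.

## Appendix. Proofs of theorems

Constants may depend on the fixed parameters. Let $\phi$ be the standard normal density, and put
$$\psi_t(z)=\frac{\operatorname{sign}(z)1\{|z|>t\}}{2\phi(t)},\qquad \Psi_t(\mu)=\int_0^\mu e^{-z^2/2}\cosh(tz)\,dz .$$

**Lemma 9** *Let $t^2=2\gamma\log n$ with $\gamma>0$ fixed. Let $T\sim N(\mu,1)$ and $v\sim N(0,1)$ be jointly normal with covariance $a$. Then $\|\psi_t\|_\infty=O(n^\gamma)$, and*
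$$\mathbb E\psi_t(T)=\Psi_t(\mu),\qquad \mathbb E[\psi_t(T)v]=a\Psi_t'(\mu),\qquad \mathbb E[|\psi_t(T)|(1+v^2)]\le Ct^2e^{t|\mu|}.$$
*If $\mu=O(n^{-\varepsilon})$ for some $\varepsilon>0$, then $\mathbb E|\psi_t(T)|\sim1/t$, $\Psi_t'(\mu)\to1$, each fixed derivative of $\Psi_t$ at $\mu$ is $\tilde O(1)$, and*
$$\Psi_t(\mu)=\mu+(t^2-1)\mu^3/6+\tilde O(|\mu|^5).$$

**Proof of Lemma 9.** The derivative of $\mathbb E\psi_t(T)$ in $\mu$ is $\{\phi(t-\mu)+\phi(t+\mu)\}/\{2\phi(t)\}=\Psi_t'(\mu)$. It also equals $\mathbb E[\psi_t(T)(T-\mu)]$. This gives the two identities. The inequality follows from
$$1\{|T|>t\}\le e^{-t^2+t|\mu|}\{e^{t(T-\mu)}+e^{-t(T-\mu)}\}$$
and $\mathbb E[(1+v^2)e^{\pm t(T-\mu)}]=(2+a^2t^2)e^{t^2/2}$. Mills' ratio and Taylor's formula give the remaining statements. ∎

**Lemma 10** *Under (A.1)–(A.3), retaining $\tilde O(1)$ records of the first half yields $\tilde\theta\in[-1,1]$, $\tilde g\in\mathcal H$ and a set $\mathcal X\subset[0,1]^q$, all determined by the first half, such that*
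$$\mathbb E(\tilde\theta-\theta)^2+\mathbb E\sup_{\mathcal X}|\tilde g-g|^2=O(\log^{-4}n).$$
*The expected number of second-half records with $x_i\notin\mathcal X$ is $\tilde O(1)$.*

**Proof of Lemma 10.** Partition the cube into $Q=\lceil(\log n)^{2/\min(s,1)}\rceil^q$ equal cells. On each cell, $m$ and $g$ oscillate by $O(\log^{-2}n)$. Put $M=2\lceil Q\log^4n\rceil$. Call a cell full if it contains at least $M$ first-half records, and retain the first $M$ records in every full cell. Let $\mathcal X$ be the union of the full cells. It is nonempty for large $n$.

Condition on the $x_i$. Pair the retained records of one full cell and average $(d-d')(y-y')/2$ over the pairs. This average has bias $O(\log^{-4}n)$ and variance $O(1/M)$. Clip it to $[-1,1]$ to obtain $\tilde\theta$.

In each full cell, average $y-\tilde\theta d$. The largest squared cell average of $u$ or $v$ has expectation $O(Q/M)$. These averages therefore estimate $g$ at the cell centres with expected maximal squared error $O(\log^{-4}n)$. Let $\tilde g$ be a best uniform fit to them from a finite $1/n$-net of $\mathcal H$. The triangle inequality gives the stated bound.

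Finally, let $n_0=\lfloor n/2\rfloor$. A cell of mass $p$ satisfies $p\,\mathbb P\{\mathrm{Bin}(n_0,p)<M\}\le M/(n_0+1)$. Hence at most $QM$ second-half records are expected outside $\mathcal X$. ∎

**A family of priors.** Random bump priors are standard; see Robins et al. (2009). Decomposition into clusters of close points appears in Shen et al. (2020). Aronow and Lopatto (2026) combine it with bumps whose squares sum to one, random covariate densities and Poissonization. We use these devices to compute the information in each retained record.

Let $h^{-1}=\lceil r^{1/(4s)}\rceil$. Let $\varphi_c(x)=\varphi(x/h-c)$, $c\in\mathbb Z^q$, for a fixed smooth compactly supported $\varphi$. Put $\delta=c_0h^s$, with $c_0$ so small that every sum $\delta\sum_c\pm\varphi_c$ belongs to $\mathcal H$.

A latent variable $\Lambda$ determines the law of $x$ and uniformly bounded numbers $b_c$. Independently, draw fair signs $\xi_c$, and draw $\theta$ from the squared-cosine density on $[-c_1\delta^2,c_1\delta^2]$ with $c_1$ small. This density has Fisher information $O(\delta^{-4})=O(r)$. Given these variables, let $\zeta_c$ be independent signs with means $-\theta b_c\xi_c/\delta^2$, and set
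$$m=\delta\sum_c\xi_c\varphi_c,\qquad g=\delta\sum_c\zeta_c\varphi_c .$$
Let $Z$ consist of the $n$ pairs $(x_i,d_i)$, possibly with further independent pairs whose number depends only on $\Lambda$ and independent randomness. Note that $Z$ is independent of $\theta$.

**Lemma 11** *Suppose that an event $\mathcal G$, determined by $Z$, has probability tending to one, and that the following hold on $\mathcal G$.*

*(i) All $|d_i|\le\log n$. The points split into blocks of bounded size, and no $\varphi_c$ is nonzero at points of two different blocks.*

*(ii) Given $Z$, the $b_c$ are independent of each other and of $\xi$, with means $\bar b_c$.*

*Define*
$$\gamma_i=d_i-\sum_c\bar b_c\varphi_c(x_i)\sum_j\varphi_c(x_j)d_j .$$
*If $\Gamma>0$ and*
$$\mathbb E\Big[1_{\mathcal G}\sum_i\gamma_i^2\,1\{\gamma_i^2>2\Gamma\log n\}\Big]=o(r), \tag{3}$$
*then the minimax risk under (A.1)–(A.3), over the covariate laws used by the prior, is at least*
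$$\{1-\omega_n/2-o(1)\}\,\tau^2/(2\Gamma r\log n).$$
*In the submodel with $m=g=0$ and uniform $x$, this bound holds for every $\Gamma>L$.*

**Proof of Lemma 11.** Fix $0<\tau'<\tau$ and write $\mu_i=\theta d_i+g(x_i)$. If $|d_i|\le\log n$, then $\mu_i=O(\delta)$, and we let $y_i=\tau'\epsilon_i$, where $\epsilon_i$ is a sign with mean $\mu_i/\tau'$. Otherwise let $y_i=\mu_i$. Assumption (A.3) holds for large $n$. In Steps 1–3 we condition on $Z$, work on $\mathcal G$, and treat $\theta$ as a parameter.

*Step 1: the law of a block.* The blocks are independent, and each involves boundedly many bumps. The posterior density of their signs $\xi_c$, relative to fair signs, is proportional to $\exp\sum_j\{d_jm(x_j)-m(x_j)^2/2\}$. It therefore equals $1+\sum_jd_jm(x_j)+O(\delta^2\log^2n)$. Consequently,
$$\mathbb E[\xi_c\mid Z]=\delta\sum_j\varphi_c(x_j)d_j+O(\delta^2\log^2n),$$
and every nonempty product of distinct $\xi_c$ in the block has posterior mean $O(\delta\log n)$. Since $\mathbb E_\theta[\zeta_c\mid Z]=-\theta\bar b_c\delta^{-2}\mathbb E[\xi_c\mid Z]$, we obtain
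$$\partial_\theta\mathbb E_\theta[\mu_i\mid Z]=\gamma_i+O(\delta\log^2n).$$

The posterior probability of the block's vector $\zeta$ is
$$\mathbb E\Big[\prod_c\tfrac12\big(1-\theta\bar b_c\xi_c\zeta_c/\delta^2\big)\,\Big|\,Z\Big].$$
Expanding the product shows that its $\theta$-derivative is $O(\delta^{-1}\log n)$. For fixed $\zeta$, a product of two or more $\mu_i$ is $O(\delta^2)$ and has $\theta$-derivative $O(\delta\log n)$. The posterior mean of such a product therefore has derivative $O(\delta\log n)$.

For a block of $j$ records, the probability of the sign vector $\epsilon$ is $p_\theta(\epsilon)=2^{-j}\mathbb E_\theta[\prod_i(1+\epsilon_i\mu_i/\tau')\mid Z]$. We have shown that
$$2^jp_\theta(\epsilon)=1+O(\delta),\qquad 2^j\partial_\theta p_\theta(\epsilon)=\sum_i\epsilon_i\gamma_i/\tau'+O(\delta\log^2n). \tag{4}$$

*Step 2: adaptivity.* Condition also on the independent randomness used for the design's choices. Suppose that record $i$ is about to be visited. Given the history, the law of its block is proportional to $p_\theta(\epsilon)W(\epsilon)$. Here $W\ge0$ is the likelihood of the earlier visits to the block, and it depends on neither $\theta$ nor $\epsilon_i$. Normalize $W$ to have mean one under fair signs.

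The conditional mean of $\epsilon_i$ is $a(\theta)=\sum\epsilon_iWp_\theta/\sum Wp_\theta$. By (4), the numerator is $O(\delta)$ and has derivative $\gamma_i/\tau'+O(\delta\log^2n)$. The denominator is $1+O(\delta)$ and has derivative $O(\log n)$. Since $\gamma_i=O(\log n)$, it follows that, uniformly over histories,
$$a=o(1),\qquad (a')^2=\gamma_i^2/\tau'^2+o(1).$$

*Step 3: one visit.* Write the retention probabilities for the two signs as $\bar\pi\pm\Delta$. Then $|\Delta|\le\min\{\bar\pi,1-\bar\pi,\omega_n/2\}$. The visit has three possible outcomes, and its Fisher information is
$$(a')^2\Big\{\frac{\bar\pi+\Delta}{2(1+a)}+\frac{\bar\pi-\Delta}{2(1-a)}+\frac{\Delta^2}{1-\bar\pi-a\Delta}\Big\}\le\frac{(a')^2}{1-|a|}\Big\{\bar\pi+\frac{\Delta^2}{1-\bar\pi}\Big\},$$
with $0/0=0$. Since $\bar\pi(1-\bar\pi)\ge|\Delta|(1-|\Delta|)$, the last brace is at most $\bar\pi/(1-\omega_n/2)$. The conditional probability of retention is at least $\bar\pi(1-|a|)$.

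Let $\mathcal I$ be the conditional Fisher information of all the visits. Apply the chain rule for information, and then average over $Z$, $\theta$ and the design's randomness. The budget and (3) give
$$\mathbb E[1_{\mathcal G}\mathcal I]\le\frac{1+o(1)}{\tau'^2(1-\omega_n/2)}\mathbb E\Big[1_{\mathcal G}\sum_{i\text{ retained}}(\gamma_i^2+1)\Big]\le\frac{\{2\Gamma+o(1)\}r\log n}{\tau'^2(1-\omega_n/2)}.$$

*Step 4: the risk.* The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the sum of the prior information and the average Fisher information. It applies conditionally, because there are finitely many outcomes, with probabilities polynomial in $\theta$ and support independent of $\theta$. By Cauchy–Schwarz, the unconditional Bayes risk is at least
$$\frac{\mathbb P(\mathcal G)^2}{\mathbb E[1_{\mathcal G}\mathcal I]+O(r)}.$$
Letting $\tau'\uparrow\tau$ proves the bound.

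If $m=g=0$, take $\mathcal G=\{\max|d_i|\le\log n\}$. Then (4) holds with singleton blocks and $\gamma_i=d_i$. The left side of (3) is at most $n^{1-\Gamma+o(1)}$, which is $o(r)$ for $\Gamma>L$. ∎

**Proof of Theorem 3.** Set $w'=0$ when $|S-1|>\eta$, so that $|w_i'|\le|w_i|/(1-\eta)$ always. Splitting at $|d_i|=\log n$, and using (W1), (W2) and Cauchy–Schwarz, gives $\mathbb E\sum|w_i|d_i^2=O(A\log^2n)$. By (W2), Cauchy–Schwarz and Lemma 10, we also have $\mathbb E\sum|w_i|1\{x_i\notin\mathcal X\}=o(A)$.

The pilot is independent of the second half, and $e_i-u_i=(\theta-\tilde\theta)d_i+(g-\tilde g)(x_i)$. Lemma 10 therefore gives
$$\mathbb E\sum|w_i|(e_i-u_i)^2=o(A). \tag{5}$$
By (5), Cauchy–Schwarz and (A.3), for large $n$,
$$\mathbb E\sum|w_i'e_i|\le\frac{\tau+o(1)}{(1-\eta)\sqrt{2\Gamma\log n}}\le(1-\eta)A .$$
The expected number retained is thus at most $(1-\eta)r+\tilde O(1)\le r$.

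Omitting terms with $w_i'e_i=0$ from the first sum, we have
$$\hat\theta-\theta=\sum w_i'e_i\Big(\frac{1\{i\text{ retained}\}}{\pi_i}-1\Big)+\sum w_i'u_i+\sum w_i'(g-\tilde g)(x_i)+(\tilde\theta-\theta)1\{|S-1|>\eta\}.$$
The last three terms have negligible second moments, by (A.3), (W2), (W3) and $(g-\tilde g)/2\in\mathcal H$. The first has mean zero given the data, and its second moment is at most
$$\omega_n^{-1}\mathbb E\sum w_i'^2e_i^2+\frac Ar\mathbb E\sum|w_i'e_i|\le\{1+o(1)\}\frac{A^2}r .$$

For the alternative probabilities with $\tau=\sigma$, (W1) gives the budget. The corresponding second moment is at most $\mathbb E\sum w_i'^2e_i^2+A(r\sigma)^{-1}\mathbb E\sum|w_i'|e_i^2$. By (5), this obeys the same bound. ∎

**Proof of Theorem 4: lower bound.** If $\ell=0$, use the last statement of Lemma 11. Suppose that $\ell>0$, so that $nh^q\asymp n^{-\ell}$. Take $x$ uniform and $b_c=\lambda$, a minimizer in (2). Choose $\varphi$ supported in $(-1,1)^q$ with $\sum_c\varphi_c^2=1$.

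Call two records neighbours if their sup-norm distance is less than $2h$, and use the connected components as blocks. The expected number of connected sets of $k_0+1$ records is $O(n^{1-k_0\ell})$. Fix $k_0>1/\ell$. With probability tending to one, all blocks then have size at most $k_0$ and all $|d_i|\le\log n$. This defines $\mathcal G$.

A given record has exactly $k$ neighbours with probability $O(n^{-k\ell})$. For such a record,
$$\gamma_i=(1-\lambda)d_i-\lambda\sum_{j\ne i}\Big\{\sum_c\varphi_c(x_i)\varphi_c(x_j)\Big\}d_j .$$
At most $k$ of the braces are nonzero, and each has absolute value at most one. Given the positions and $\xi$, the variable $\gamma_i$ is therefore normal with mean $O(\delta)$ and variance at most $V_k(\lambda)$. The left side of (3) is at most
$$\sum_{k<k_0}n^{1-k\ell-\Gamma/V_k(\lambda)+o(1)},$$
where a term with $V_k(\lambda)=0$ is zero. If $\Gamma>I$, then $\Gamma/V_k(\lambda)>L-k\ell$ for each $k$, and the sum is $o(r)$. Apply Lemma 11 and let $\Gamma\downarrow I$. When $\ell\ge L$, the choice $\lambda=1$ shows that $I=0$, which gives the divergence statement.

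**Proof of Theorem 4: upper bound.** By Theorem 3, it suffices to construct an instrument of any strength $0<\Gamma<I$.

*Step 1: choice of contrasts.* The function $I(L,\ell)$ is continuous for $\ell>0$, since locally only finitely many $k$ matter. It is continuous at $\ell=0$ because $J\le I\le L$. Choose $\ell<\ell'<L'<L$ with $I'=I(L',\ell')>\Gamma$. Put $L_k=L'-k\ell'$, and let $\bar k\ge1$ be the largest $k$ with $L_k>0$.

We use the duality behind Elfving's (1952) theorem. Equip $\bigoplus_{k\le\bar k}\mathbb R^{k+1}$ with the norm $\sum_k\|b_k\|_2/\sqrt{L_k}$. Consider the functional $\sum_kb_{k0}$ on the subspace $\sum_{k,j}b_{kj}=0$. By Hahn–Banach, its norm is
$$\min_{\lambda\in\mathbb R}\max_{k\le\bar k}\sqrt{L_kV_k(\lambda)}=\sqrt{I'} ,$$
since projecting $\lambda$ onto $[0,1]$ does not increase any $V_k$. Hence there are $\beta_k\ge0$ and unit vectors $a_k=(a_{k0},\dots,a_{kk})$ such that, with $C_k=\sum_ja_{kj}$,
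$$\sum_k\beta_ka_{k0}=1,\qquad \sum_k\beta_kC_k=0,\qquad \sum_k\beta_k/\sqrt{L_k}=1/\sqrt{I'} . \tag{6}$$
Put $t_k^2=2L_k\log n$.

*Step 2: scales and a preliminary fit.* Fix $\ell''\in(\ell,\ell')$ and $0<\varepsilon_0<\min\{L,(1-\ell')/2\}$. In this part of the proof, set
$$H^{-1}=\lceil n^{(1-\varepsilon_0)/q}\rceil,\qquad h=n^{-(1+\ell'')/q},\qquad h_p=n^{-(1+\ell')/q}(\log n)^{p-1}\quad(1\le p\le M).$$
Here $M$ is fixed and so large that $(h_M/h)^M\le1/n$ for large $n$. Then
$$H^2\le h,\qquad\text{and}\qquad h^{4s},\ H^q,\ n^{L'-1}\ \text{are negligible}. \tag{7}$$
Let $\alpha_p=\prod_{p'\ne p}h_{p'}/(h_{p'}-h_p)$ be the Lagrange weights for extrapolation to zero. They sum to one. Moreover, $\alpha_1\to1$ and $\alpha_p\to0$ for $p>1$, so $\sum|\alpha_p|\to1$.

Take disjoint subsets $P,P_0,\dots,P_{\bar k}$ of the second half, each of size $n_1\asymp n$. Using $P$, regress $d$ on polynomials of degree at most $\lceil s\rceil-1$ in each grid cube of side $H$. Join the fits by a smooth partition of unity at scale $H$. This gives $\hat m(x)=\sum_{i\in P}l_i(x)d_i$, which we use only on $[1/8,7/8]^q$.

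By Bernstein's inequality, outside an event of superpolynomially small probability, every cube contains a number of points of order $nH^q$, and the empirical Gram matrix of its rescaled monomials has eigenvalues bounded away from zero. On the exceptional event set $w=0$. From now on, condition on positions in $P$ outside that event. Then $l_i(x)=0$ for $\|x-x_i\|>CH$, and
$$\sum_i|\partial^\nu l_i(x)|\le C_\nu H^{-|\nu|},\qquad \Omega(x):=\sum_il_i(x)^2=O(n^{-\varepsilon_0}). \tag{8}$$
Polynomial reproduction gives
$$m-\hat m=\Delta-W,\qquad \|\Delta\|_\infty=O(H^s),$$
where $\Delta=m-\sum_il_im(x_i)$ is deterministic and $W=\sum_il_iv_i$ is a centred Gaussian field with variance $\Omega$. Write $\hat v_i=d_i-\hat m(x_i)$.

*Step 3: the weights.* Let $\chi$ be a smooth probability density supported in $[1/4,3/4]^q$. Let $K$ be an even, smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Write $K_z=z^{-q}K(\cdot/z)$.

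For a tuple of locations $X=(X_0,\dots,X_k)$, put
$$\varsigma(X)^2=1+\sum_{i\in P}\Big\{\sum_ja_{kj}l_i(X_j)\Big\}^2=1+o(1).$$
For $\mathbf i=(i_0,\dots,i_k)\in P_0\times\dots\times P_k$, evaluate $\varsigma$ at the corresponding positions and put
$$U_{\mathbf i}=\varsigma\,\psi_{t_k}\Big(\sum_ja_{kj}\hat v_{i_j}\big/\varsigma\Big).$$
Given all positions, the argument of $\psi_{t_k}$ is normal with variance one and mean $O(H^s)$. For $i\in P_0$, define
$$w_i^{k,z}=\frac{\chi(x_i)}{n_1^{k+1}z^{qk}}\sum_{\mathbf i:\,i_0=i}U_{\mathbf i}\prod_{j=1}^k1\{x_{i_j}-x_i\in[0,z]^q\}.$$
To correct a cubic bias term, define
$$\kappa(x)=\sum_k\frac{\beta_k(t_k^2-1)C_k^3}{6\{1+C_k^2\Omega(x)\}},\qquad Q_j=\hat v_j^3-3\{1+\Omega(x_j)\}\hat v_j,$$
$$w_i^{\circ}=\frac{\chi(x_i)}{n_1^2}\sum_{j\in P_1}K_H(x_i-x_j)\kappa(x_j)Q_j .$$
The instrument is
$$w_i=\sum_k\beta_k\sum_p\alpha_pw_i^{k,h_p}-w_i^\circ\quad(i\in P_0),$$
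and it is zero elsewhere.

*Step 4: absolute size.* Lemma 9 gives $\mathbb E\sum_i|w_i^{k,h_p}|\sim1/t_k$. By (6), the main part of $w$ has expected $\ell_1$ norm at most $\{1+o(1)\}(2I'\log n)^{-1/2}$.

Given the data in $P$ and the position $x_j$, the mean of $Q_j$ is $(\Delta-W)^3-3\Omega(\Delta-W)$, evaluated at $x_j$. Separating diagonal and off-diagonal terms therefore gives
$$\mathbb E[(n_1w_i^\circ)^2\mid x_i,d_i]=\tilde O\{n^{-\varepsilon_0}+(H^s+n^{-\varepsilon_0/2})^6\}. \tag{9}$$
Thus the correction has polynomially small expected $\ell_1$ norm, and (W1) holds.

*Step 5: variances.* Let $Y_i$ be either $v_i$ or $f(x_i)$ with $f\in\mathcal H$, and let $z=h_p$. Given the data in $P$, tuples with no common record contribute independent terms to $\sum_iw_i^{k,z}Y_i$.

Two overlapping tuples that contribute involve $k+1+j$ distinct records within distance $O(z)$ of each other, for some $0\le j\le k$. Since $nz^q\le1$, the expected number of such pairs of tuples is $O\{n(nz^q)^k\}$. By Lemma 9 and Cauchy–Schwarz, given the positions,
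$$\mathbb E|U_{\mathbf i}Y_{i_0}U_{\mathbf i'}Y_{i_0'}|=\tilde O(n^{L_k}).$$
All terms have the same conditional mean, so each conditional covariance is at most the corresponding product moment. The expected conditional variance is therefore
$$\tilde O\Big\{\frac{n^{L_k}}{n(nz^q)^k}\Big\}=\tilde O(n^{L'-1}).$$
Counting only pairs with $i_0=i_0'$ gives the same bound for $\mathbb E\sum_i(w_i^{k,z})^2(1+d_i^2)$.

The conditional mean of $\sum_iw_i^{k,z}Y_i$ is the integral, over the position of record $i_0$, of a random field. Its values at distance more than $CH$ are independent. They have second moments $\tilde O(1)$, by the exponential bound in Lemma 9, the inequality $|\varsigma\psi_t(T/\varsigma)|\le2|\psi_t(T)|$, and $t_k^2\|\Omega\|_\infty\to0$. The conditional mean thus has variance $\tilde O(H^q)$.

For $\sum_iw_i^\circ Y_i$, the same decomposition gives expected conditional variance $\tilde O\{n^{-1}+(n^2H^q)^{-1}\}$. The variance of its conditional mean is again $\tilde O(H^q)$. Together with (7) and (9), this shows that
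$$\operatorname{Var}\Big(\sum w_iY_i\Big)\quad\text{and}\quad\mathbb E\sum w_i^2(1+d_i^2)\quad\text{are negligible}. \tag{10}$$

*Step 6: means.* Lemma 9 gives $\mathbb E\sum_iw_i^{k,h_p}v_i=a_{k0}+o(1)$, while $\mathbb E\sum_iw_i^\circ v_i=0$. By (6),
$$\mathbb E\sum w_iv_i\to1. \tag{11}$$

Let $f\in\mathcal H$, and let $F=\chi f$, extended by zero. Its $s$-Hölder norm on $\mathbb R^q$ is bounded. Put $G(X,\mu)=\varsigma(X)\Psi_{t_k}\{\mu/\varsigma(X)\}$. The mean of $\sum_iw_i^{k,z}f(x_i)$ is the average, over $o_1,\dots,o_k\in[0,1]^q$, of
$$\Phi_k(z)=\int F(x)\,G\Big(X,\sum_ja_{kj}\Delta(X_j)\Big)dx,\qquad X_j=x+zo_j,\quad o_0=0 .$$
We show that $\Phi_k$ is within $\tilde O(h^{2s})$ of a function that is smooth at scale $h$.

Write $\Delta=\Delta_1+\Delta_2$ with $\Delta_2=m-K_h*m$. Then $\Delta_2=O(h^s)$ and $\Delta_1=O(H^s)$. By (8), derivatives of order $j$ of $\Delta_1$ and $\varsigma$ are $O(h^{-j})$. Let $G_0(x,z)$ and $G_1(x,z)$ be $G$ and $\partial_\mu G$, evaluated at $(X,\sum_ja_{kj}\Delta_1(X_j))$. By Lemma 9, their derivatives of order $j$ in $(x,z)$ are $\tilde O(h^{-j})$.

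Expand $G$ to first order in $\Delta_2$, and replace $F$ by $F_1=K_h*F$ in the linear term. Each operation costs $\tilde O(h^{2s})$. Changing variables in the linear term gives
$$\Phi_k(z)=\int F(x)G_0(x,z)\,dx+\sum_ja_{kj}\int\Delta_2(x)F_1(x-zo_j)G_1(x-zo_j,z)\,dx+\tilde O(h^{2s}),$$
uniformly for $0\le z\le h_M$. In these integrals, $z$ appears only in smooth factors. Their $M$th derivatives in $z$ are therefore $\tilde O(h^{-M})$. The Lagrange remainder formula yields
$$\sum_p\alpha_p\Phi_k(h_p)=\Phi_k(0)+\tilde O(h^{2s}+n^{-1}).$$

At $z=0$, we have $\mu=C_k\Delta(x)$ and $\varsigma^2=1+C_k^2\Omega(x)$. By Lemma 9 and $\sum\beta_kC_k=0$,
$$\sum_k\beta_k\Phi_k(0)=\int F\kappa\Delta^3+\tilde O(H^{5s}).$$
Given $x_j$, the residual $\hat v_j$ is $N(\Delta(x_j),1+\Omega(x_j))$, so $\mathbb E[Q_j\mid x_j]=\Delta(x_j)^3$. Hence $\mathbb E\sum w_i^\circ f(x_i)=\int(K_H*F)\kappa\Delta^3$. Since $F-K_H*F=O(H^s)$,
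$$\mathbb E\sum w_if(x_i)=\tilde O(H^{4s}+h^{2s}+n^{-1}).$$
Its square is negligible by (7). With (10), this proves (W2). Finally, (W3) follows from Chebyshev's inequality, (10), (11), and (W2) applied to $f=m$. ∎

**Proof of Theorem 5.** Write $F_j(\lambda)=\ell(N-j)V_j(\lambda)$ and, for $\lambda>0$, put $z=(1-\lambda)/\lambda$. Then
$$F_{j+1}(\lambda)-F_j(\lambda)=\ell\lambda^2(N-2j-1-z^2), \tag{12}$$
which decreases strictly in $j$. For $j<N$, the function $F_j$ is strictly convex in $\lambda$ and is minimized at $z=j$.

In case (a), take $z=k$. By (12), $F_k$ is largest among the $F_j$ at this point, where it also attains its own minimum. This is a saddle point, and (a) follows.

In case (b), take $z=\sqrt{N-2k-1}\in(k,k+1)$. By (12), $F_k=F_{k+1}$, and every other $F_j$ is strictly smaller. Moving $\lambda$ in either direction increases one of these two functions. Their common value is therefore $I$, and it equals $\ell(N-k)(z^2+k)/(1+z)^2$, as claimed. Neither function is at its own minimum, so $\min_\lambda F_j<I$ for each of the finitely many $j<N$. Hence $J<I$. ∎

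**Proof of Theorem 7: lower bound.** For $\ell=0$, use the last statement of Lemma 11. Suppose that $\ell>0$, take $h$ as in that lemma, and fix an integer $k_0>1/\ell$. Partition the cube into cells of side $h$. Let $\varphi_c$ be supported in cell $c$ and equal to one on the concentric cube of side $h/2$.

Let $\Lambda_c$ be independent and uniform on $[1,2]$. Given $\Lambda$, choose a cell with probability proportional to $\Lambda_c$, and draw $x$ uniformly from its concentric cube. This density is at most $2^{q+1}$.

Put $\kappa=2nh^q\asymp n^{-\ell}$, draw $n'\sim\mathrm{Poisson}(\kappa\sum_c\Lambda_c)$, and let $Z$ contain $n'$ and $\max(n,n')$ pairs $(x_i,d_i)$. Given $\Lambda$, the cell counts $n_c$ among the first $n'$ points are independent $\mathrm{Poisson}(\kappa\Lambda_c)$ variables. Let $\mathcal G$ be the event that $n'\ge n$, all $n_c\le k_0$, and all $|d_i|\le\log n$. Its probability tends to one.

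On $\mathcal G$, given $Z$, the $\Lambda_c$ are independent of each other and of $\xi$, with densities proportional to $z^{n_c}e^{-\kappa z}$ on $[1,2]$. Choose a polynomial $p$ of degree less than $k_0$ such that
$$\int_1^2p(z)z^j\,dz=\frac1j\int_1^2z^je^{-\kappa z}\,dz,\qquad j=1,\dots,k_0 .$$
The matrix of this system is the Gram matrix of the monomials under the weight $z$. It is invertible and does not depend on $n$. Hence $b_c=e^{\kappa\Lambda_c}p(\Lambda_c)$ is uniformly bounded, and $\bar b_c=1/n_c$ in every occupied cell.

With the cells as blocks, $\gamma_i$ is now $d_i$ minus the mean treatment in its cell. In a cell with $k+1$ points, given the positions and $\xi$, it is centred normal with variance $k/(k+1)$. The expected number of points in such cells is $O(n^{1-k\ell})$. The left side of (3) is therefore at most
$$\sum_{1\le k<k_0}n^{1-k\ell-\Gamma(k+1)/k+o(1)},$$
which is $o(r)$ for $\Gamma>J$. Apply Lemma 11.

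**Proof of Theorem 7: upper bound.** Fix $k\ge D$, $\ell'>\ell$ and $L'<L$ with $L'>k\ell'$. By Theorem 3, it suffices to construct an instrument of strength $(L'-k\ell')\{1-D/(k+1)\}$.

Put $h^{-1}=\lceil n^{(1+\ell')/q}\rceil$ and $t^2=2(L'-k\ell')\log n$. In each grid cell of side $h$, form as many disjoint groups of $k+1$ second-half records as possible, in order of their indices. Let $G$ be the total number of groups. We first show that, for some $c>0$ and every law of $x$,
$$\mathbb P(G<cn^{1-k\ell'})=O(n^{k\ell'-1}). \tag{13}$$
The right side is negligible because $k\ell'<L$.

Let $M=h^{-q}$. For the analysis, split a cell of mass $p$ at random into $\lceil Mp\rceil$ equally likely categories. There are at most $2M$ categories, each of mass at most $1/M$. Those of mass at least $1/(4M)$ carry at least half the total mass, so there are at least $M/2$ of them. Each contains at least $k+1$ records with probability at least $c'(n/M)^{k+1}$. These events have nonpositive covariances, because multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). The number of them that occur is at most $G$, and Chebyshev's inequality gives (13).

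Set $w=0$ on the event in (13). Otherwise condition on the positions. In each group, let $\Pi$ be the orthogonal projection onto the complement of the evaluations of polynomials of degree at most $\lceil s\rceil-1$. Put
$$a_i=\Pi_{ii}^{1/2},\qquad T_i=(\Pi d)_i/a_i,\qquad w_i=a_i\psi_t(T_i)\Big/\sum_ja_j^2 .$$
The last sum runs over all groups. Records with $a_i=0$ and ungrouped records get weight zero. Taking traces gives $\sum_ja_j^2\ge G(k+1-D)$.

By Taylor's theorem, $\|\Pi f\|_2=O(h^s)$ in each group for every $f\in\mathcal H$. Thus $T_i$ is normal with variance one and mean $O(h^s)$, and its covariance with $v_i$ is $a_i$. Lemma 9 and Cauchy–Schwarz give
$$\mathbb E\sum|w_i|\le\frac{1+o(1)}{t\sqrt{1-D/(k+1)}},\qquad \mathbb E\sum w_iv_i=1+o(1).$$
Within one group,
$$\mathbb E\sum_ia_i\psi_t(T_i)f(x_i)=(\Pi f)^{\mathrm T}(\Pi m)+\tilde O(h^{3s})=O(h^{2s}).$$
Hence $\mathbb E\sum w_if(x_i)=O(h^{2s})$, whose square is negligible.

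The groups are independent. By Lemma 9, the variances of $\sum w_if(x_i)$ and $\sum w_iv_i$, and the mean of $\sum w_i^2(1+d_i^2)$, are all $\tilde O(n^{L'-k\ell'}/G)=\tilde O(n^{L'-1})$. Together with (13) and Chebyshev's inequality, this proves (W1)–(W3). ∎

**Proof of Corollary 8.** If $\ell=0$, then $I=J=J_D=L$. If $\ell>0$, then for small $\lambda>0$,
$$I\le L\{(1-\lambda)^2+\lambda^2L/\ell\}<L .$$
The equivalence follows from Theorems 4 and 7 and $R_n^*\ge R_n$. For $m=g=0$, the lower bound is in Lemma 11. The upper bound follows from Theorem 7 with any $s\ge q/4$. ∎
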